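# A short proof of a corrected rate theorem for dimension reduction in heteroscedastic time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time series whose conditional mean depends on $d$ linear combinations of past observations, and whose conditional variance depends on $\tilde d$ linear combinations of past squared errors. Da Silva, Sriram and Ke (2023) state that their three-step kernel estimator of the mean parameter matrix has rate $(\ln n/n)^{2/(d+4)}$. We show that this is false as printed, because their assumptions do not identify the parameter. We then give a self-contained proof of a corrected theorem for the column space, with rate $n^{-2/(d+4)}$. Beyond their assumptions, it requires conditional moments given the whole past, an identification condition, an index density of bounded variation, a smooth nonnegative kernel that is positive at zero, a floor on the fitted variances, and $2\tilde d<3d+4$. The proof needs neither uniform convergence of the smoothers nor consistency of the variance parameter estimator.

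*Keywords:* Dimension reduction; Heteroscedasticity; Martingale difference; Nadaraya–Watson smoother; Time series

## 1. Introduction

A forecast from many lags is hard to estimate nonparametrically unless the lags act through a few linear combinations. Park et al. (2009) estimated such combinations by minimizing the residual sum of squares of a Nadaraya–Watson smoother. Park and Samadi (2020) reduced the dimension of both the conditional mean and the conditional variance. Da Silva, Sriram and Ke (2023), henceforth DSK, proposed to fit the mean, fit the variance from the estimated residuals, and refit the mean by weighted least squares. Their main result, Theorem 3.3, assigns the rate $(\ln n/n)^{2/(d+4)}$ to this final estimator.

In related work, Ichimura (1993) and Härdle et al. (1993) obtained root-$n$ rates for a single index, with independent data and a trimmed criterion. Hristache et al. (2016) allowed a variance of known parametric form. Du Roy de Chaumaray et al. (2021) studied empirical likelihood for single-index time series with a parametric variance. The criterion of DSK is untrimmed, and its weights come from one smoother applied to the residuals of another.

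The theorem of DSK cannot be proved as printed: Section 4 gives a counterexample. Their argument also has gaps that an identification condition would not close. Their bound (B.3) uses the smallest eigenvalue of a rank-one matrix, and their bound (B.5) for the cross term exceeds the quadratic term that should dominate it.

In this article, we prove a corrected theorem under the extra conditions listed in the abstract. It therefore falls short of the printed generality, but it removes the logarithm from the rate. The simplification comes from one observation. Every fitted vector in the procedure, including the weights, is close to a member of a short list of predictable vectors. A single martingale inequality then handles the reuse of the data in all three steps, and one least squares argument covers both the initial and the final estimator.

The ingredients have precedents. Combining a basic inequality with a covering argument is standard (van de Geer, 2000); Ziemann et al. (2022) treat martingale noise. Our covers are the piecewise polynomials of Kolmogorov and Tikhomirov (1959), and Mammen et al. (2012) used entropy to control generated covariates. The identification step is a small-ball argument in the manner of Mendelson (2015) and Simchowitz et al. (2018). The random signs in Appendix B.3 come from Rio (2017). The bound on the smoothing matrix in Appendix B.6 goes back to Stone (1977) and Devroye and Wagner (1980).

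Section 2 sets up the model. Section 3 defines the estimators and states three lemmas and three theorems. Section 4 gives the counterexample, and Section 5 concludes. The assumptions are in Appendix A and the proofs in Appendix B.

## 2. Notations and assumptions

Let $\{x_t;\,t\in\mathbb Z\}$ have natural filtration $\mathcal F_t$, and suppose that $x_{1-p},\dots,x_n$ are observed. Put $X_t=(x_{t-1},\dots,x_{t-p})^\top$ and $V_t=(\varepsilon^2_{t-1},\dots,\varepsilon^2_{t-q})^\top$, where $\varepsilon_t=x_t-\mu_t$ and

$$
\mu_t=E(x_t\mid\mathcal F_{t-1})=f(\Phi^\top X_t),\qquad 
\sigma_t^2=E(\varepsilon_t^2\mid\mathcal F_{t-1})=g(\Gamma^\top V_t).\tag{2.1}
$$

DSK write these conditions given finitely many lags. We condition on the whole past, as in an AR-ARCH model. The matrix $\Phi$ belongs to the set $\mathcal R$ of $p\times d$ matrices with orthonormal columns. The matrix $\Gamma$ belongs to the set $\mathcal S$ of $q\times\tilde d$ matrices with orthonormal columns and nonnegative entries. All four dimensions are fixed.

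A rotation of the columns of $\Phi$ can be absorbed into $f$. We therefore measure error by the distance between column spaces,

$$\rho(r)=\|(I-rr^\top)\Phi\|,\qquad r\in\mathcal R,$$

where $\|\cdot\|$ is the spectral norm. Let $O$ be an orthogonal polar factor of $\Phi^\top r$, and put $r^\circ=\Phi O$. Then $\|r-r^\circ\|^2=2-2\sqrt{1-\rho(r)^2}\le2\rho(r)^2$.

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=n^{-1}\sum_tu_tv_t$, $\|v\|_2^2=\langle v,v\rangle$ and $\|v\|_1=\langle1,|v|\rangle$. Products and inequalities between vectors are entrywise. A vector $v$ is *predictable* if each $v_t$ is $\mathcal F_{t-1}$-measurable. The positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. Finally,

$$h=n^{-1/(d+4)},\qquad b=n^{-1/(\tilde d+4)},\qquad\text{so that}\qquad h^{-d}=nh^4,\quad b^{-\tilde d}=nb^4.$$

## 3. Estimation methodology

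### 3.1. Nadaraya–Watson smoother

Given points $U_t\in\mathbb R^m$, the smoothing matrix $S$ has entries

$$S_{ti}=K\{\Lambda^{-1}(U_t-U_i)\}/N_t,\qquad N_t=\sum_iK\{\Lambda^{-1}(U_t-U_i)\}.\tag{3.1}$$

As in DSK, $\Lambda$ is diagonal, and $\Lambda_{jj}$ is $[4/\{(m+2)n\}]^{1/(m+4)}$ times the sample standard deviation of the $j$th coordinate of the points. The sum includes $i=t$, so $N_t\ge K(0)$. Let $\hat\mu(r)=Sx$ be the fitted means obtained from $U_t=r^\top X_t$.

**Definition 3.1.** Let $1\le k=k_n\le n$. A random set $\mathcal V\subset\mathbb R^n$, whose entries are w.h.p. bounded by a fixed power of $n$, has *complexity $k$* if the following holds for all $a,\gamma>0$. There is a list of at most $\exp(kn^\gamma)$ predictable vectors, specified before the data are seen, such that w.h.p. every $v\in\mathcal V$ is within $n^{-a}$ of a listed vector in maximum norm.

The lemmas below assume (2.1) and (A1)–(A8) of Appendix A.

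**Lemma 3.1.**

*(i) Bounded predictable vectors indexed by a bounded subset of a fixed Euclidean space have complexity $1$, if they are Lipschitz in the index with constant $n^C$. Complexity $k$ is preserved by sums, products, lags and fixed Lipschitz functions applied entrywise.*

*(ii) Let the coordinates of uniformly bounded points $U_t\in\mathbb R^m$ range over sets of complexity $k$, and let $\lambda=n^{-1/(m+4)}$. The set of all vectors*

$$\Big(\sum_ia_iK\{\Lambda^{-1}(U_t-U_i)\}\Big)_t,\qquad |a_i|\le C,\quad\Lambda\text{ diagonal},\quad|\Lambda_{jj}|\ge c\lambda,$$

*has complexity $\max(k,\lambda^{-m})$. In particular, $\{\hat\mu(r):r\in\mathcal R\}$ has complexity $h^{-d}$.*

*(iii) Let $\mathcal V$ have complexity $k$, let $\xi_t$ be bounded martingale differences for $\mathcal F_t$, and let $0<\gamma<1$. Then w.h.p.*

$$|\langle\xi,v\rangle|\le n^\gamma\sqrt{k/n}\,\|v\|_2+1/n\qquad\text{for all }v\in\mathcal V.\tag{3.2}$$

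**Lemma 3.2.** *W.h.p., $\|\hat\mu(r)-\mu\|_1\ge c\rho(r)-1/n$ for all $r\in\mathcal R$.*

**Lemma 3.3.** *There are a vector $\chi\in\{0,1\}^n$ of complexity $h^{-d}$, a set $\{\bar D(r)\}$ of complexity $1$, and random vectors $B,Z\ge0$ with*

$$B\le Ch,\qquad\|B\|_1+\|Z\|_2+\|1-\chi\|_2=O_p(h^2),$$

*such that w.h.p., for all $r$ with $\rho(r)\le ch$,*

$$\chi|\hat\mu(r^\circ)-\mu|\le B+Z,\qquad|\bar D(r)|\le C\rho(r),\qquad\chi|\hat\mu(r)-\hat\mu(r^\circ)-\bar D(r)|\le Z\rho(r)/h.$$

**Remark 3.1.** Here $B$ bounds the bias, $Z$ bounds the sampling error, and $\chi$ discards a few atypical cells within the proof. The bias can be of order $h$ at the edge of the support, so a uniform bound of order $h^2$ is unavailable. Its average is of order $h^2$, and this suffices.

### 3.2. An iterative estimation procedure

All minimizers below are taken to be measurable.

**Step 1: Initial estimation.** Let $\hat\Phi_0$ minimize $\|x-\hat\mu(r)\|_2^2$ over $\mathcal R$.

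**Step 2: Estimation of the variance.** Put $\hat\varepsilon=x-\hat\mu(\hat\Phi_0)$ and $\hat V_t=(\hat\varepsilon_{t-1}^2,\dots,\hat\varepsilon^2_{t-q})^\top$ for $q<t\le n$. Let $\hat\sigma^2(s)=S\hat\varepsilon^2$, with $S$ built from the points $s^\top\hat V_t$. Let $\hat\Gamma$ minimize $\sum_{t>q}\{\hat\varepsilon_t^2-\hat\sigma_t^2(s)\}^2$ over $\mathcal S$.

**Step 3: Estimation of $\Phi$.** For a constant $\tau\ge0$, let $\hat\Phi$ minimize

$$\sum_{t>q}\frac{\{x_t-\hat\mu_t(r)\}^2}{\max\{\hat\sigma_t^2(\hat\Gamma),\tau\}}$$

over $\mathcal R$. The procedure of DSK has $\tau=0$.

**Theorem 3.1** (Initial estimator). *Under (2.1) and (A1)–(A8), $\rho(\hat\Phi_0)=O_p(n^{-2/(d+4)})$.*

**Theorem 3.2** (Fitted variances). *Under (2.1) and (A1)–(A8),*

$$n^{-1}\sum_{t>q}\{\hat\sigma_t^2(\hat\Gamma)-\sigma_t^2\}^2=O_p(h^2+b^2).$$

**Theorem 3.3** (Final estimator). *Assume (2.1), (A1)–(A8) and $2\tilde d<3d+4$. Suppose that either $\tau>0$, or $\tau=0$ and $\max_{t>q}1/\hat\sigma_t^2(\hat\Gamma)=O_p(1)$. Then*

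$$\min_{O^\top O=I_d}\|\hat\Phi-\Phi O\|\le\sqrt2\,\rho(\hat\Phi)=O_p\big(n^{-2/(d+4)}\big).$$

**Remark 3.2.** Any fixed $\tau>0$ is allowed, even one above $\inf g$. For $\tau>0$, the conclusion persists when Steps 2 and 3 are repeated a bounded number of times. The dimension condition holds whenever $\tilde d\le d+2$, and every time series example in DSK has $\tilde d=1$. If $d=1$ and the first entries of $\Phi$ and $\hat\Phi$ are positive, the rate holds for $\|\hat\Phi-\Phi\|$ itself.

## 4. A counterexample to the printed statement

**Proposition 4.1.** *There is a time series that satisfies the model and assumptions (A1)–(A5) of DSK for two matrices $\Phi$ with different column spaces, and likewise for two matrices $\Gamma$. Hence Theorems 3.1–3.3 of DSK are false as printed.*

*Proof.* Let the $\varepsilon_t$ be independent and uniform on $[-3,-1]\cup[1,3]$. Let $\varphi:\mathbb R\to[-1,1]$ be smooth, with $\varphi(u)=\operatorname{sign}(u)$ for $|u|\ge1$, and consider

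$$x_t=\varphi(x_{t-3})+\varepsilon_t .$$

Whenever $|\varepsilon_t|\ge2$, we have $\varphi(x_t)=\operatorname{sign}(\varepsilon_t)$ regardless of the past. These regenerations give a stationary, geometrically mixing solution, made of three independent interleaved chains.

Each of the values $\varphi(x_t)=\pm1$ has probability at least $1/4$. The density of $x_t$ therefore lies between $1/16$ and $1/4$ on its support $[-4,4]$. The density of $\varepsilon_t^2$ is $1/(4\sqrt y)$ on $[1,9]$. Joint densities at distinct times are bounded, since the conditional densities given the past are bounded.

Take $p=3$, $d=2$, $q=2$ and $\tilde d=1$, with $f(u_1,u_2)=\varphi(u_2)$ and $g\equiv13/3$. Both $X_t$ and $V_t$ have independent, bounded, nondegenerate coordinates. With $e_j$ the coordinate vectors, all the assumptions thus hold for $\Phi=(e_1,e_3)$ and for $\Phi=(e_2,e_3)$. They also hold for $\Gamma=(1,0)^\top$ and for $\Gamma=(0,1)^\top$. No estimator converges to two different limits. ∎

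The example exploits the fact that nothing in those assumptions makes $d$ minimal. Zero leading entries, as here, also occur in Models 1 and 2 of DSK.

The same series shows that our assumptions can be met. Take $d=1$, $\Phi=e_3$ and $\varphi'(-1/2)\ne0$. With positive probability, $X_t$ has conditional density $1/64$ on $[-2,0]^3$ given $\mathcal F_{t-4}$, which gives (A6). The density of $x_t$ is a mixture of translates of a step function, which gives (A7).

## 5. Concluding remarks

Under the conditions of Theorem 3.3, the rate of the final estimator depends on the weights only through their bounds, their complexity and a crude bound on their average error. This is why $\Gamma$ need not be identified. We do not prove a corrected form of the rate that DSK state for $\hat\Gamma$.

Proposition 4.1 shows that some identification condition is necessary. We have not shown that our other additional conditions are necessary. In particular, the proof does not cover kernels with only two derivatives, or the case $2\tilde d\ge3d+4$.

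## Appendix A. Assumptions and notations

The first five assumptions are the parts of (A1)–(A5) of DSK that we use.

**(A1)** The series is strictly stationary and strongly mixing, with $\sum_j\alpha(j)<\infty$.

**(A2)** The index $\Phi^\top X_t$ has a density $\pi$ that is bounded and bounded away from zero on its support, a compact convex set. The index $\Gamma^\top V_t$ is bounded.

**(A3)** The covariance matrices of $X_t$ and $V_t$ are nonsingular.

**(A4)** The function $f$ is twice continuously differentiable on $\mathbb R^d$, and $g$ is Lipschitz on $\mathbb R^{\tilde d}$.

**(A5)** The kernel has compact support, and $\int uK(u)\,du=0$.

The next three are additional.

**(A6)** There are points $z_1,\dots,z_d\in\mathbb R^p$ with linearly independent gradients $\nabla f(\Phi^\top z_j)$, balls $\mathcal B_j$ centred at $z_j$, and an integer $\ell\ge1$, such that for each $j$ the following event has positive probability:

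$$H_{j,t}=\big\{P(X_t\in W\mid\mathcal F_{t-\ell})\ge c\operatorname{Leb}(W\cap\mathcal B_j)\text{ for all Borel sets }W\big\}.$$

**(A7)** The density $\pi$ has bounded variation: $\int|\pi(u+v)-\pi(u)|\,du\le C\|v\|$ for all $v\in\mathbb R^d$.

**(A8)** The kernel is nonnegative and infinitely differentiable, and $K(0)>0$.

**Remark A.1.** DSK call the supports in (A2) closed intervals; compact convex sets include boxes. They state (A3) for second moments. The covariance version follows from their (A1) and (A2), because a stationary sequence with positive variance and autocovariances tending to zero has nonsingular covariance matrices (Brockwell and Davis, 1991, Proposition 5.1.1).

Assumption (A6) says that the mean varies in all $d$ directions at points near which the lags can move freely. Assumption (A7) allows the jump at the boundary that (A2) forces. The condition for $\tau=0$ in Theorem 3.3 is of the kind used without proof in (B.14) of DSK.

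**Remark A.2.** Since $\Gamma$ has nonnegative entries, (A2) makes $\varepsilon_t$ bounded. Hence $x_t$ is bounded, and so are all fitted values, being weighted averages. By (A3) and the ergodic theorem, the eigenvalues of the sample covariance matrix of $X_t$ lie in $[c,C]$ w.h.p. On that event, the ratios $\Lambda_{jj}(r)/h$ for the mean smoother lie in $[c,C]$ and are $C$-Lipschitz in $r$.

Besides the ergodic theorem, we use three classical inequalities.

- *Hoeffding's lemma.* If $E\xi=0$ and $|\xi|\le L$, then $Ee^{\kappa\xi}\le e^{\kappa^2L^2/2}$ for all real $\kappa$.
- *The covariance inequality.* If $Y,Y'$ are measurable for σ-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(Y,Y')|\le4\alpha\|Y\|_\infty\|Y'\|_\infty$.
- *Sobolev's inequality.* Let $\Omega$ be a compact subset of an open set $\Omega'\subset\mathbb R^m$, and let $j>1+m/2$ be an integer. Smooth functions $G$ satisfy $\sup_\Omega(G^2+\|\nabla G\|^2)\le C\sum_{|\beta|\le j}\int_{\Omega'}(\partial^\beta G)^2$.

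## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Lemma 3.1

(i) For the first claim, take a net of polynomial size in the index set. For the second, apply each operation to the listed vectors. Predictability is preserved, list sizes multiply, and errors grow by at most a fixed power of $n$. This is harmless because $a$ and $\gamma$ are arbitrary.

(ii) The function $G(u)=\sum_ia_iK\{\Lambda^{-1}(u-U_i)\}$ has derivatives of order $j$ bounded by $C_jn\lambda^{-j}$, whatever the data. Cover a fixed neighbourhood of the range of the $U_t$ by disjoint cubes of side $\lambda n^{-\gamma/(2m)}$. On each cube, replace $G$ by its Taylor polynomial of degree $j-1$. The error is at most $C_jn^{1-j\gamma/(2m)}$, which is $o(n^{-a})$ for a large fixed $j$.

Now round the coefficients to multiples of $n^{-a-1}$. At most $\exp(C\lambda^{-m}n^{\gamma/2}\ln n)$ piecewise polynomials can result. Evaluate each of them at each listed approximation of $(U_t)$. Since $G$ is $Cn/\lambda$-Lipschitz, this gives the required list.

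For the last claim, the coordinates of $r^\top X_t$ have complexity $1$. The numerator and denominator of $\hat\mu(r)$ have the form just treated, and $1/N_t=1/\max\{N_t,K(0)\}$ is a Lipschitz function of $N_t$. Note for later use that the listed approximation of $\hat\mu(r)$ has the form

$$\big(\phi(\tilde r^\top X_t)\big)_t,\qquad\tilde r\in\mathcal R,\quad\|\tilde r-r\|\le n^{-a},\tag{B.1}$$

where $(\phi,\tilde r)$ belongs to a nonrandom list of at most $\exp(h^{-d}n^\gamma)$ pairs.

(iii) Take $a=2$, let $|\xi_t|\le L$, and put $H=2kn^\gamma$. For predictable $u$, Hoeffding's lemma applied conditionally gives

$$E\exp\Big(\kappa\sum\xi_tu_t-\tfrac12\kappa^2L^2\sum u_t^2\Big)\le1.$$

By Markov's inequality and a union bound, w.h.p. the exponent is at most $H$ for all listed $u$ and all $\kappa=\pm2^j$ with $|j|\le n$. If $u$ approximates $v\in\mathcal V$, choose $|\kappa|$ within a factor two of $\{H/(\sum u_t^2+n^{-2})\}^{1/2}$. This yields

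$$|\langle\xi,u\rangle|\le C\sqrt{H/n}\,(\|u\|_2+n^{-3/2}).$$

Replacing $u$ by $v$ gives (3.2) for large $n$. ∎

### B.2. Proof of Lemma 3.2

Shrink the balls in (A6) to a common radius $2a_0$, so small that for every unit vector $e\in\mathbb R^d$ there is a $j$ with $|e^\top\nabla f(\Phi^\top z)|\ge c$ throughout $\mathcal B_j$.

Fix a Borel function $\phi$ and $r\in\mathcal R$ with $\rho(r)>0$. Choose a unit vector $v$ with $r^\top v=0$ and $\|\Phi^\top v\|=\rho(r)$, and take the $j$ that corresponds to $e=\Phi^\top v/\rho(r)$. If $\|z-z_j\|<a_0$, moving from $z$ to $z+a_0v$ changes $f(\Phi^\top z)$ by at least $ca_0\rho(r)$ and leaves $\phi(r^\top z)$ unchanged. So one of these two points lies in

$$W=\{z:|\phi(r^\top z)-f(\Phi^\top z)|\ge ca_0\rho(r)/2\}.$$

Hence $\operatorname{Leb}(W\cap\mathcal B_j)$ is at least half the volume of a ball of radius $a_0$.

Let $t\le n$ run through the positive multiples of $\ell$. Put $I_t=1\{X_t\in W\}$ and $p_t=E(I_t\mid\mathcal F_{t-\ell})$. By mixing and the ergodic theorem, w.h.p. each event $H_{j,t}$ occurs for a fixed positive fraction of these times. On this event $\mathcal E_n$, which does not depend on $(\phi,r)$, we have $\sum p_t\ge c_1n$.

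Since $E(e^{-I_t}\mid\mathcal F_{t-\ell})\le e^{-p_t/2}$, we have $E\exp\sum(p_t/2-I_t)\le1$. Therefore

$$P\Big(\mathcal E_n,\ \sum I_t\le c_1n/4\Big)\le e^{-c_1n/4}.$$

Apply this to the $e^{o(n)}$ pairs in (B.1), with $a=2$ and $\gamma$ small. W.h.p. they all satisfy $\|\phi(\tilde r^\top X)-\mu\|_1\ge c\rho(\tilde r)$. The lemma follows because $\rho$ is Lipschitz. ∎

### B.3. Proof of Lemma 3.3

Write $P_n$ and $P$ for the sample mean and the expectation of a function of $(x_t,X_t)$. If finitely many such functions satisfy $\sum_J|\psi_J|\le C$, then

$$\sum_J\operatorname{Var}(P_n\psi_J)\le C/n.\tag{B.2}$$

Indeed, the left side is the average of $\operatorname{Var}(P_n\sum_J\pm\psi_J)$ over all choices of signs. Each of these variances is at most $C/n$ by the covariance inequality and (A1).

*Parametrization.* By Remark A.2, w.h.p. we can write

$$r^\circ\Lambda(r^\circ)^{-1}=\Phi M/h,\qquad r\Lambda(r)^{-1}=\Phi M/h+A,$$

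with $\|M\|,\|M^{-1}\|\le C$ and $\|A\|\le C\rho(r)/h$. For $z$ in the support of $X_t$, and suppressing $M$ in the notation, define

$$\psi=K\{(\Phi M/h+A)^\top(z-X_t)\},\qquad\hat f_A(z)=\frac{P_n(x_t\psi)}{P_n\psi},\qquad\bar f_A(z)=\frac{P(x_t\psi)}{P\psi}=\frac{P(\mu_t\psi)}{P\psi}.$$

Then $\hat\mu_t(r)=\hat f_A(X_t)$ and $\hat\mu_t(r^\circ)=\hat f_0(X_t)$. Put $\bar D_t(r)=\bar f_A(X_t)-\bar f_0(X_t)$.

*The population smoother.* Let $\|A\|$ be below a small constant. Then $\psi\ge K(0)/2$ when $\|\Phi^\top(z-X_t)\|\le ch$, so (A2) gives $P\psi\ge c_2h^d$. Also $\psi$ and $\partial_A\psi$ are bounded and vanish unless $\|\Phi^\top(z-X_t)\|\le Ch$. That event has probability at most $Ch^d$, and on it $|\mu_t-\bar f_A(z)|\le Ch$. Consequently

$$\|\partial_A\bar f_A(z)\|=\big\|P[\{\mu_t-\bar f_A(z)\}\partial_A\psi]\big\|/P\psi\le Ch .$$

This proves $|\bar D(r)|\le C\rho(r)$. These vectors are indexed by $(M,A)$, so they have complexity $1$ by Lemma 3.1(i).

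With $u=\Phi^\top z$, the bias is

$$\bar f_0(z)-f(u)=\frac{h^d}{P\psi}\int K(M^\top v)\{f(u-hv)-f(u)\}\pi(u-hv)\,dv.$$

If $\pi(u-hv)$ is replaced by $\pi(u)$, the integral is $O(h^2)$ by (A4) and (A5). The absolute bias is therefore at most

$$B(u)=Ch^2+Ch\int_{\|v\|\le C}|\pi(u-hv)-\pi(u)|\,dv.$$

Put $B_t=B(\Phi^\top X_t)$. Then $B_t\le Ch$, and $EB_t\le Ch^2$ by (A2) and (A7).

*The sampling error.* Cover the support of $\pi$ by $O(h^{-d})$ disjoint grid cells $J=u_J+h[0,1)^d$. If $\Phi^\top z=u_J+hy\in J$, then $\psi$ equals

$$\psi_{J,\omega}=K\{M^\top(u_J-\Phi^\top X_t)/h+M^\top y+A^\top(z-X_t)\},\qquad\omega=(M,A,y,z).$$

Treat $\omega$ as a free parameter in a fixed compact set $\Omega$. Let $\Omega'$ be a bounded open neighbourhood of $\Omega$ on which $M^{-1}$ stays bounded. On $\Omega'$, each $\omega$-derivative of $\psi_{J,\omega}$ is bounded and vanishes unless $\|\Phi^\top X_t-u_J\|\le Ch$. Hence (B.2) applies to each derivative, with or without a factor $x_t$. Define

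$$\zeta_J=h^{-d}\Big[|(P_n-P)1_J(\Phi^\top X_t)|+\max_{i\in\{0,1\},\,|\beta|\le1}\ \sup_{\omega\in\Omega}|(P_n-P)(x_t^i\partial_\omega^\beta\psi_{J,\omega})|\Big].$$

Sobolev's inequality in $\omega$, followed by (B.2) under the integral, gives

$$E\Big(h^d\sum_J\zeta_J^2\Big)\le C/(nh^d)=Ch^4.\tag{B.3}$$

Call $J$ good if $\zeta_J\le c_2/2$, and let $\chi_t$ indicate that the cell $J(t)$ containing $\Phi^\top X_t$ is good. There are $2^{O(h^{-d})}$ sets of cells, so $\chi$ has complexity $h^{-d}$.

On a good cell $P_n\psi\ge c_2h^d/2$. The quotient rule then bounds both $\hat f_A-\bar f_A$ and its $A$-derivative by $C\zeta_J$. Put $Z_t=C\chi_t\zeta_{J(t)}$ with $C$ large. Evaluating at $A=0$ gives the first inequality of the lemma. Integrating the derivative from $0$ to $A$ gives the third.

Finally, the fraction of the sample in $J$ is at most $h^d(C+\zeta_J)$. This is at most $Ch^d$ for a good cell and at most $Ch^d\zeta_J^2$ for any other cell. Thus

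$$\|Z\|_2^2+\|1-\chi\|_2^2\le Ch^d\sum_J\zeta_J^2=O_p(h^4)$$

by (B.3). ∎

### B.4. A weighted least squares bound

**Proposition B.1.** *Assume (2.1) and (A1)–(A8). Let $\hat w$ have complexity $k\ge h^{-d}$, let $w$ be predictable, and let both have entries in $[c,C]$. Suppose that, for some $\gamma\in(0,1)$, the number $\nu=n^\gamma\sqrt{k/n}$ satisfies*

$$\nu=o(h),\qquad\nu\|\hat w-w\|_2=O_p(h^2).\tag{B.4}$$

*If $\hat r$ minimizes $Q(r)=\langle\hat w,\{x-\hat\mu(r)\}^2\rangle$ over $\mathcal R$ to within $C/n$, then $\|\hat\mu(\hat r)-\mu\|_2=o_p(h)$ and $\rho(\hat r)=O_p(h^2)$.*

*Proof.* Write $e(r)=\hat\mu(r)-\mu$ and $\rho=\rho(\hat r)$. Expanding $Q(\hat r)\le Q(\Phi)+C/n$ and applying (3.2) to the vectors $\hat we(r)$ gives, w.h.p.,

$$c\|e(\hat r)\|_2^2\le C\|e(\Phi)\|_2^2+C\nu\{\|e(\hat r)\|_2+\|e(\Phi)\|_2\}+C/n.$$

Since $\|B\|_2^2\le Ch\|B\|_1$, Lemma 3.3 gives $\|e(\Phi)\|_2=O_p(h^{3/2})$. Hence $\|e(\hat r)\|_2=o_p(h)$, and $\rho=o_p(h)$ by Lemma 3.2.

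Lemma 3.3 therefore applies to $\hat r$ w.h.p. Put $D=\hat\mu(\hat r)-\hat\mu(\hat r^\circ)$ and $\bar D=\bar D(\hat r)$, and expand $Q(\hat r)\le Q(\hat r^\circ)+C/n$. The indices with $\chi_t=0$ contribute $O_p(h^4)$, so

$$c\|\chi D\|_2^2\le C\langle\chi|e(\hat r^\circ)|,\chi|D|\rangle+2\langle\varepsilon,\hat w\chi D\rangle+O_p(h^4).\tag{B.5}$$

The first inner product is at most

$$\rho\langle B+Z,\,C+Z/h\rangle\le C\rho\,(\|B\|_1+\|Z\|_1+\|Z\|_2^2/h)=\rho\,O_p(h^2).$$

For the second, write

$$\hat w\chi D=w\bar D+R,\qquad R=\hat w\chi(D-\bar D)+(\hat w\chi-w)\bar D.$$

The vector $w\bar D$ has complexity $1$ and $\|w\bar D\|_2\le C\rho$. The vector $R$ has complexity $k$ and $\|R\|_2\le C\rho\{O_p(h)+\|\hat w-w\|_2\}$. Apply (3.2) to each, with exponent $1/10$ for the former. Since $n^{-2/5}\le h^2$, (B.4) gives

$$|\langle\varepsilon,\hat w\chi D\rangle|\le Cn^{-2/5}\rho+\nu\|R\|_2+2/n\le\rho\,O_p(h^2)+2/n.$$

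Thus (B.5) yields $\|\chi D\|_2^2\le\rho\,O_p(h^2)+O_p(h^4)$. On the other hand, Lemmas 3.2 and 3.3 give

$$c\rho\le\|e(\hat r)\|_1+1/n\le\|\chi D\|_2+O_p(h^2).$$

Hence $\rho^2\le\rho\,O_p(h^2)+O_p(h^4)$, that is, $\rho=O_p(h^2)$. ∎

### B.5. Proof of Theorem 3.1

Apply Proposition B.1 with $\hat w=w=1$ and $k=h^{-d}$. Here $\nu=n^\gamma h^2=o(h)$ for small $\gamma$. ∎

### B.6. Proof of Theorem 3.2

We first show that every matrix (3.1) satisfies

$$\|Sv\|_2+\|S^\top v\|_2\le C\|v\|_2.\tag{B.6}$$

Partition space into equal cubes so small that $K(u-u')\ge K(0)/2$ whenever $u,u'$ share a cube. Then $N_t$ is at least $K(0)/2$ times the number of points $\Lambda^{-1}U_i$ in the cube of $\Lambda^{-1}U_t$. Each cube thus contributes at most $C$ to a column sum $\sum_tS_{ti}$, and boundedly many cubes contribute. The row sums equal one, so Jensen's inequality gives $\|Sv\|_2\le C\|v\|_2$. The transpose has the same operator norm.

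In the rest of this proof, vectors are restricted to $t>q$ and padded with zeros. Put $\delta=\max(h,b)$ and $\eta=\varepsilon^2-\sigma^2$, a bounded martingale difference sequence. Proposition B.1 gives $\|\hat\mu(\hat\Phi_0)-\mu\|_2=o_p(h)$, and hence

$$\|\hat\varepsilon^2-\varepsilon^2\|_2^2+n^{-1}\sum_{t>q}\|\hat V_t-V_t\|^2=o_p(h^2).\tag{B.7}$$

By (B.7) and (A3), all the bandwidths in Step 2 lie in $[cb,Cb]$ w.h.p.

The coordinates of $\hat V_t$ are $\{x_{t-j}-\hat\mu_{t-j}(\hat\Phi_0)\}^2$ with $j\ge1$. By Lemma 3.1, those of $s^\top\hat V_t$ therefore have complexity $h^{-d}$, and $\{\hat\sigma^2(s):s\in\mathcal S\}$ has complexity

$$k=\max(h^{-d},b^{-\tilde d})=n\delta^4.$$

For small $\gamma$, the factor in (3.2) is $n^\gamma\delta^2\le\delta$.

Put $e(s)=\hat\sigma^2(s)-\sigma^2$. Let $S$ be the smoothing matrix for $s=\Gamma$, and let $G_t=g(\Gamma^\top\hat V_t)$. Then

$$e(\Gamma)=(SG-G)+(I-S)(G-\sigma^2)+S(\hat\varepsilon^2-\varepsilon^2)+S\eta.$$

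The first term has entries of size at most $Cb$, because $g$ is Lipschitz and $K$ has compact support. The next two have norm $o_p(h)$ by (B.6) and (B.7). For the last, $S^\top S\eta$ has the form in Lemma 3.1(ii), with $-\Lambda$ in place of $\Lambda$ and $a_i=(S\eta)_i/N_i$. So (3.2) and (B.6) give, w.h.p.,

$$\|S\eta\|_2^2=\langle\eta,S^\top S\eta\rangle\le C\delta\|S\eta\|_2+1/n.$$

Altogether $\|e(\Gamma)\|_2=O_p(\delta)$.

Finally, the definition of $\hat\Gamma$, together with (3.2), (B.7) and the Cauchy–Schwarz inequality, gives

$$
\begin{aligned}
\|e(\hat\Gamma)\|_2^2&\le\|e(\Gamma)\|_2^2+2\langle\eta+\hat\varepsilon^2-\varepsilon^2,\ e(\hat\Gamma)-e(\Gamma)\rangle\\
&\le O_p(\delta^2)+O_p(\delta)\|e(\hat\Gamma)\|_2 .
\end{aligned}
$$

Thus $\|e(\hat\Gamma)\|_2=O_p(\delta)$. ∎

### B.7. Proof of Theorem 3.3

Let $\tau>0$. For $t>q$, put $\hat w_t=1/\max\{\hat\sigma_t^2(\hat\Gamma),\tau\}$ and $w_t=1/\max(\sigma_t^2,\tau)$. For $t\le q$, put $\hat w_t=w_t=1$. These $q$ extra terms change $Q$ by at most $C/n$.

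By Appendix B.6, $\hat w$ has complexity $n\delta^4$ and $\|\hat w-w\|_2=O_p(\delta)$. The condition $2\tilde d<3d+4$ says that $3/(\tilde d+4)>2/(d+4)$, so $n^\gamma\delta^3=o(h^2)$ for small $\gamma$. Since $\delta\ge h$, the number $\nu=n^\gamma\delta^2$ satisfies both parts of (B.4). Proposition B.1 gives $\rho(\hat\Phi)=O_p(h^2)$.

It also gives $\|\hat\mu(\hat\Phi)-\mu\|_2=o_p(h)$. This was the only property of $\hat\Phi_0$ used in Appendix B.6, so the argument can be iterated, as claimed in Remark 3.2.

Now let $\tau=0$ and fix $\epsilon>0$. By hypothesis, there is a $\tau'>0$ such that $\min_{t>q}\hat\sigma_t^2(\hat\Gamma)\ge\tau'$ with probability at least $1-\epsilon$ for all large $n$. On this event, $\hat\Phi$ also minimizes the criterion with floor $\tau'$. The case already proved applies, and $\epsilon$ is arbitrary. ∎
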